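# Compiling Query Lineage Through the Tseytin Transformation: A Dichotomy for Binary Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge compilation is a standard tool for computing probabilities and Shapley values in query answering. In the architecture of Deutch, Frost, Kimelfeld and Monet, the compiler receives the Tseytin CNF of a circuit for the lineage. We study how much can be gained by choosing this circuit well, for the Boolean combinations $\varphi(h_0,\dots,h_k)$ of the chain queries of Dalvi and Suciu.

For circuits of fan-in two we prove an unconditional dichotomy. If $\varphi$ is not evasive, some circuit has a Tseytin CNF that compiles in polynomial time. If $\varphi$ is evasive, there are databases with $N$ facts on which every such circuit, of any size and depth, has a Tseytin CNF that requires DNNF size $2^{\Omega(N)}$.

The hard case includes $q_9$, a safe union of conjunctive queries whose lineage has a d-DNNF of linear size. For $q_9$ we also prove a bound of $2^{N^{\Omega(1/d)}}$ for circuits of unbounded fan-in and constant depth $d$, which covers every relational algebra plan.

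## 1 Introduction

The contribution of a fact to a query answer can be measured by its Shapley value. Deutch et al. [8] showed that these values can be computed in polynomial time from a deterministic and decomposable circuit, such as a d-DNNF, for the lineage of the query. Their implementation [8, Section 4.2] obtains this d-DNNF in four steps. It builds a provenance circuit, turns it into a CNF by the Tseytin transformation, compiles the CNF, and erases the auxiliary variables. The CNF depends on the chosen circuit, so one may hope that a better plan and a better compiler would make the method efficient whenever the lineage has a small d-DNNF.

For illustration, consider the Boolean queries
$$h_0=R(x),S_1(x,y),\qquad h_i=S_i(x,y),S_{i+1}(x,y)\ \ (0<i<k),\qquad h_k=S_k(x,y),T(y),$$
and two well-known combinations of them for $k=3$ [5, 10]:
$$q_W=h_0h_1\vee h_0h_3\vee h_2h_3,\qquad q_9=h_0h_1h_2\vee h_0h_3\vee h_1h_3\vee h_2h_3 .$$
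Both queries are safe, both have lineages with linear-size d-DNNFs, and both require exponential decision-DNNFs. We show that the Tseytin route tells them apart. For $q_W$, a suitable circuit gives a CNF with a polynomial-size decision-DNNF. For $q_9$, every circuit of fan-in two gives a CNF that requires exponential size, even if the compiler gives up determinism.

The criterion is *evasiveness*: a Boolean function is evasive if every decision tree for it has a branch that reads all the variables. Writing $q_\varphi=\varphi(h_0,\dots,h_k)$, our contributions are as follows.

- If $\varphi$ is not evasive, the lineage of $q_\varphi$ has a circuit of fan-in two whose Tseytin CNF has a polynomial-size FBDD (Proposition 3.1).
- If $\varphi$ is evasive, then on suitable databases with $N$ facts, every circuit of fan-in two leads to DNNF size $2^{\Omega(N)}$ (Proposition 4.1). This is optimal up to the constant in the exponent. For $q_9$, the gap is thus between $O(N)$ and $2^{\Theta(N)}$.
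- For $q_9$ on the same databases, every circuit of unbounded fan-in and constant depth $d$ leads to DNNF size $2^{N^{\Omega(1/d)}}$ (Proposition 5.1).

The main difficulty is that the CNF describes only the accepting computations of the circuit. A positive answer to $q_9$ is certified by at most six facts, so we must exclude circuits that do their hard work only on rejected inputs. We do so by reconstructing the computation on a rejected input, one gate at a time, from computations on nearby accepted inputs.

***Related work.*** The known lower bounds for these queries concern the lineage itself. Beame et al. [1], extending Jha and Suciu [10], showed that it requires exponential decision-DNNFs whenever $\varphi$ depends on all its variables. Proposition 3.1 shows that Tseytin variables can circumvent their bound. Bova and Szeider [4] treat structured d-DNNFs. Mengel and Vinall-Smeeth [12] recently proved exponential d-DNNF bounds for non-hierarchical self-join-free conjunctive queries. No bound on unrestricted d-DNNFs for the lineage can account for $q_9$, whose lineage is easy. Small circuits for such queries are due to Jha and Suciu [10], Monet and Olteanu [14], and Monet [13].

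Oztok and Darwiche [15] showed that adding auxiliary variables and then forgetting them can give exponential savings, when determinism need not be preserved. Derkinderen [7] identified redundant subcircuits caused by Tseytin variables and removed them after compilation. Our bounds apply to the output of the compiler, before any such removal.

We borrow the extraction of rectangles from DNNF certificates from Bova et al. [3]. Fixing several nodes of a certificate, and choosing one matching that crosses many partitions, both appear in [12]. Our gate-by-gate induction is in the spirit of Razborov's method of approximations [16], and Lemma 4.5 is a relative of his corruption bound for disjointness [17].

***Paper organization.*** Section 2 gives the definitions and Section 3 the upper bound. We prove the lower bound for fan-in two in Section 4 and for bounded depth in Section 5, and conclude in Section 6.

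## 2 Lineages and their Tseytin encodings

**Queries and lineages.** Fix $k\ge1$ and $\varphi:\{0,1\}^{k+1}\to\{0,1\}$. Hidden constants may depend on $k$. We take all facts to be endogenous.

The *graph* of a database $D$ has the facts as vertices, and an edge of *color* $i$ for each pair of facts forming a match of $h_i$. A *point* is an assignment $y\in\{0,1\}^D$. An edge is a *witness* in $y$ if both its endpoints are 1. The lineage of $q_\varphi$ accepts $y$ if $\varphi$ holds on the set of colors that have a witness. We write $y\oplus P$ for $y$ with the facts of $P$ flipped.

**Circuits.** A circuit $C$ over $D$ is a sequence of gates $z_1,\dots,z_\ell$, the last being the output. Its *variables* are the facts and the gates.

- $C$ is *binary* if each gate is an arbitrary function of at most two earlier variables.
- $C$ is *wide* if its gates are negations, and conjunctions and disjunctions of any fan-in.

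We write $w(y)$ for the value of variable $w$ on input $y$. The tuple of all these values is the *trace* of $y$. The CNF $\mathrm{Tseytin}(C)$ states the equation of every gate and asserts the output, so its models are exactly the traces of accepted points.

**Knowledge compilation classes.** A DNNF is an $\{\wedge,\vee\}$-circuit over literals in which the arguments of each $\wedge$-node have disjoint sets of variables. It is a d-DNNF if the arguments of each $\vee$-node are mutually exclusive. OBDDs, FBDDs and decision-DNNFs are, up to linear translations, special cases of d-DNNFs [1, 6].

**The hard databases.** Fix an infinite family of 3-regular bipartite expanders [9], with $n$ vertices on each side. The database $D_n$ contains $R(a)$ for each left vertex, $T(b)$ for each right vertex, and $S_1(a,b),\dots,S_k(a,b)$ for each edge. Let $N=|D_n|$. The graph of $D_n$ is the expander with every edge subdivided $k$ times. A partition *splits* an edge if its endpoints lie in different parts.

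**Lemma 2.1.** *Every partition of $D_n$ into parts of size at most $N/3$ splits $\Omega(N)$ edges.*

*Proof.* Some union $Y$ of parts has size between $N/3$ and $2N/3$. After complementing $Y$ if necessary, its set $Y_0$ of unary facts has size at most $n$. If $e$ edges leave $Y$, expansion gives $|Y_0|=O(e)$. Every other fact of $Y$ lies on a subdivided edge that ends in $Y_0$ or contains an edge leaving $Y$. Hence $N/3\le|Y|=O(e)$. ∎

Since the graph has bounded degree, Chernoff's bound applied to far-apart edges gives the following.

> (∗) Attach to each edge an event of probability $\Omega(1)$ that depends only on independent coins within bounded distance of the edge. In any fixed set of $\Omega(N)$ edges, $\Omega(N)$ of these events occur, except with probability $2^{-\Omega(N)}$.

**Boxes.** A *box* is a set of models of $\mathrm{Tseytin}(C)$, together with a partition of the variables, such that the set is the product of its projections on the parts.

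A *square* consists of four points $y$, $y\oplus P$, $y\oplus Q$, $y\oplus P\oplus Q$, with $P$ and $Q$ disjoint. A function is *simple* on the square if it depends on at most one of the two flips. A simple function is affine over $\mathbb F_2$, so three of its values determine the fourth.

A model is determined by its facts. Exchanging parts between models therefore gives two properties.

- **(B1)** Within a box, each variable is a function of the facts in its own part.
- **(B2)** Suppose that a box contains the traces of $y$, $y\oplus P$ and $y\oplus Q$, where $P$ lies in one part and $Q$ in another. Then every variable is simple on the square.

**Lemma 2.2.** *Let $C$ be a binary or wide circuit over $D_n$ that accepts some point, and let $\mathrm{Tseytin}(C)$ have a DNNF of size $s_0$. There is $s=\mathrm{poly}(s_0,N)$, with $s\ge N+\ell$, such that for every $6\le K<N$ the models are covered by at most $s^K$ boxes. Each box has at most $K+1$ parts, with at most $2N/K$ facts in each part. Each box is defined by a CNF obtained from $\mathrm{Tseytin}(C)$ by deleting literals.*

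*Proof.* The DNNF mentions every gate variable, so $\ell\le s_0$. At polynomial cost, make it smooth, free of constants and of fan-in two, with all variables below the root [6]. Let $s$ be its number of nodes plus one, and let $V_\nu$ be the set of variables below node $\nu$. A *certificate* is a tree obtained from the root by keeping both children of each $\wedge$-node and one child of each $\vee$-node. Its leaves form a model, and every model arises in this way.

Given a certificate, repeatedly mark a lowest node that has at least $N/K$ facts below it that are not yet below a marked node. This gives a set $S$ of at most $K$ nodes with distinct variable sets. The sets $V_\nu$ for $\nu\in S$ cut the variables into at most $K+1$ parts, each with at most $2N/K$ facts.

Take two certificates containing $S$, and replace the subtree of one at $\nu\in S$ by that of the other. The result is a certificate. It still contains $S$, because $\nu'\in S$ lies strictly below $\nu$ exactly when $V_{\nu'}\subsetneq V_\nu$. So the models of the certificates containing $S$ are closed under exchanging their values on any $V_\nu$, and hence on any Boolean combination of these sets. They form a box.

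Finally, each clause has a part whose literals satisfy it throughout the box. Otherwise we could falsify the clause one part at a time. Keep only these literals in each clause. The resulting CNF defines a box with the same partition that contains the original box. ∎

## 3 Compilation for non-evasive queries

In this section we show that the auxiliary variables can make compilation easy.

**Proposition 3.1.** *If $\varphi$ is not evasive then, given any database $D$, we can construct in polynomial time a binary circuit $C$ for the lineage of $q_\varphi$ and an FBDD of size $O(|D|^{k+1})$ for $\mathrm{Tseytin}(C)$.*

We use a standard ordering of the facts [10, 13], which depends on a color $j$. First, for each $a$, list $R(a)$ followed by the blocks $S_1(a,b),\dots,S_j(a,b)$ for all $b$. Then, for each $b$, list $T(b)$ followed by the blocks $S_k(a,b),\dots,S_{j+1}(a,b)$ for all $a$. Every edge of color other than $j$ joins a fact to its predecessor or to the most recent unary fact. An OBDD of constant width can therefore inspect all these edges.

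**Example 3.2.** The query $q_W$ equals $h_1\vee h_3$ when $h_0$ holds, and $h_2h_3$ otherwise. It is therefore not evasive.

The query $q_9$ is evasive. Setting $h_3=1$ leaves $h_0\vee h_1\vee h_2$, and setting $h_0=1$ leaves $h_3\vee h_1h_2$. Both are evasive, and $h_1,h_2$ are symmetric to $h_0$. Yet
$$q_9=h_0h_1h_2\ \vee\ h_3h_0\overline{h_1}\ \vee\ h_3h_1\overline{h_2}\ \vee\ h_3h_2\overline{h_0}.$$
The four terms are mutually exclusive and each omits a color. So the lineage of $q_9$ has a d-DNNF of size $O(|D|)$ on every database.

*Proof of Proposition 3.1.* Take a decision tree of depth at most $k$ for $\varphi$, with no variable repeated on a branch. Each node of the tree gets a *guard* gate $g$, equal to 1 at the root.

At a node that reads $h_i$, create the gates $g\wedge u$ and $(g\wedge u)\wedge v$ for each edge $uv$ of color $i$. Combine the latter gates by a chain of prefix disjunctions, ending in a gate $o$. The guards of the two children are $g\wedge o$ and $g\wedge\neg o$. The output is the disjunction of the guards of the accepting leaves.

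Call the guards and the disjunction gates *control variables*. Their values are determined by the branch taken and by the first witness, if any, of each color read on that branch. There are $O(|D|^k)$ possibilities, and the FBDD first distinguishes them by a decision tree of size $O(|D|^{k+1})$.

Once the control variables are fixed, the edge gates off the branch must be 0. Every other remaining constraint involves one edge of a color read on the branch, together with its two gates. Some color $j$ is not read. In the order for $j$, place the two gates of each edge just after its second endpoint. An OBDD of size $O(|D|)$ then checks all the constraints. ∎

## 4 Lower bound for binary circuits

Our main result is the converse.

**Proposition 4.1.** *Let $\varphi$ be evasive, and let $C$ be any binary circuit for the lineage of $q_\varphi$ on $D_n$. Every DNNF for $\mathrm{Tseytin}(C)$ has size $2^{\Omega(N)}$.*

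Listing the accepting traces of a linear-size circuit gives a matching upper bound of $2^{O(N)}$. With Proposition 3.1, we obtain the dichotomy.

**Corollary 4.2.** *Fix any target class between FBDD and DNNF. The lineages of $q_\varphi$ have binary circuits whose Tseytin CNFs have polynomial size in this class if and only if $\varphi$ is not evasive.*

We reduce Proposition 4.1 to a lemma in Section 4.1, and prove that lemma in Section 4.2.

### 4.1 The adversary argument

**Parameters.** Let $\alpha\in(0,1)$ be a constant depending only on the graphs, specified below. Put
$$\beta=\frac{\alpha}{2(k+1)^2},\qquad \varepsilon=\frac{\beta}{30},\qquad r=\Big\lceil \frac{2(k+1)}{\varepsilon}\Big\rceil,\qquad \rho_0=(k+1)r^{k+1}.$$
For a sufficiently large constant $L\ge2r$, put
$$K=\Big\lceil \frac{16(k+1)\rho_0L}{\beta}\Big\rceil,\qquad m=\Big\lfloor\frac{\beta N}{8(k+1)(K+1)^{2\rho_0}}\Big\rfloor .$$
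Let $N$ be large and apply Lemma 2.2. We assume $s^K\le2^m$ and derive a contradiction. This suffices, since $m/K=\Omega(N)$. For each accepted point, fix one box containing its trace.

**The matching.** Mark each edge independently with probability $1/2$. Let $M$ consist of the marked edges that neither meet another marked edge nor are joined to one by an edge. Then $M$ is an induced matching.

By Lemma 2.1 and (∗), there is $\alpha>0$ such that any given box splits at least $\alpha N$ edges of $M$, except with probability $2^{-\Omega(N)}$. These constants do not depend on $L$. There are at most $2^m$ boxes, and $m/N$ is small when $L$ is large. We can therefore fix $M$ so that every box splits at least $\alpha N$ of its edges, and so that it has at least $r$ edges of each color.

All points below are 0 outside the endpoints of $M$, so their witnesses belong to $M$. A *base point* is such a point with no witness: each edge of $M$ is in state 00, 10 or 01. Given a base point $x$, a point is *near* if it differs from $x$ in at most $2(k+1)m$ facts.

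**Free systems and faithful lists.** A *move of color $i$* at a point $b$ is a set of at most $2m$ endpoints of color-$i$ edges of $M$ whose flip creates a witness.

For a set $I$ of colors, a *$t$-free system for $I$ at $b$* consists of $r$ moves of each color in $I$, no two touching the same edge of $M$, with the following property. On the cube of points obtained from $b$ by applying any subfamily of the moves, each of $z_1,\dots,z_t$ depends on at most one move.

A list $F$ of accepted points is *$(t,\eta)$-faithful to $b$* if each fact, and each of $z_1,\dots,z_t$, differs from its value at $b$ on at most an $\eta$ fraction of the list. Repetitions are allowed. Since gates have at most two arguments,
$$(t,\eta)\text{-faithful implies }(t+1,2\eta)\text{-faithful}.\tag{1}$$
Let $\mathrm{split}_i(F)$ be the average, over the points of $F$, of the number of color-$i$ edges of $M$ split by the point's box.

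A free system will give us faithful lists. The next lemma goes in the other direction, and so removes the loss in (1).

**Lemma 4.3.** *There is a base point $x$ with the following property. Let $b$ be near, let $I$ be a nonempty set of colors, and let $t\le\ell$. Suppose that a list $F$ of at most $\rho_0$ accepted near points is $(t,\varepsilon)$-faithful to $b$, and that $\mathrm{split}_i(F)\ge2\beta N$ for all $i\in I$. Then there is a $t$-free system for $I$ at $b$.*

Fix this $x$. Call $(b,I)$ a *position* if:

- $b$ differs from $x$ in at most $2m(k+1-|I|)$ facts;
- $b$ has no witness of a color in $I$;
- fixing the colors outside $I$ to their values at $b$ turns $\varphi$ into an evasive function of the colors in $I$. For $I=\emptyset$, we require instead that $b$ is accepted.

**Lemma 4.4.** *Suppose that a position $(b,I)$ has a $t$-free system. Then there is a list $F$ of $r^{|I|}$ accepted near points that is $(t,|I|/r)$-faithful to $b$ and has $\mathrm{split}_i(F)<\alpha N/(k+1)$ for all $i\in I$.*

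*Proof.* We use induction on $|I|$. For $I=\emptyset$, take $F=(b)$.

Otherwise, let $t^*\ge t$ be maximal such that a $t^*$-free system for $I$ at $b$ exists, and fix such a system. On its cube, the output is a nonconstant function of the disjunctions of the $r$ moves of each color. It therefore depends on at least two moves, so $t^*<\ell$.

Fix $i\in I$. By evasiveness, some value of $h_i$ leaves an evasive function of the colors in $I\setminus\{i\}$, or leaves the constant 1 if $I=\{i\}$. If this value is 0, put $b_1=\dots=b_r=b$. If it is 1, obtain $b_1,\dots,b_r$ by applying each of the $r$ moves of color $i$ separately to $b$.

Each $(b_j,I\setminus\{i\})$ is a position, and the moves of the other colors form a $t^*$-free system there. Apply the induction hypothesis to each of these positions, and concatenate the $r$ lists into a list $F_i$.

A fact, or a gate of index at most $t^*$, differs between $b$ and $b_j$ for at most one $j$. Hence $F_i$ is $(t^*,|I|/r)$-faithful to $b$. It also satisfies the required splitting bound for every color in $I\setminus\{i\}$. If for some $i$ the list $F_i$ satisfies the bound for $i$ too, we are done.

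If not, concatenate all the $F_i$ into one list $F$, of length at most $\rho_0$. Then $\mathrm{split}_i(F)\ge\alpha N/(k+1)^2=2\beta N$ for every $i\in I$. By (1), $F$ is $(t^*+1,\varepsilon)$-faithful to $b$. Lemma 4.3 gives a $(t^*+1)$-free system, contradicting maximality. ∎

*Proof of Proposition 4.1.* The pair $(x,\{0,\dots,k\})$ is a position. It has a $0$-free system, obtained by turning $r$ edges of each color into witnesses. Lemma 4.4 gives a list with $\sum_i\mathrm{split}_i(F)<\alpha N$. This is impossible, since every box splits at least $\alpha N$ edges of $M$. ∎

### 4.2 From faithful lists to free systems

Let $\Sigma$ be the set of pairs $(A,B)$ of disjoint subsets of $[m]$. It describes the witness-free states of $m$ edges, with $A$ recording the first endpoints and $B$ the second. A *hook at $(A,B)$* consists of this element and two elements $(A',B)$ and $(A,B')$ of $\Sigma$ such that $A'\cap B'\neq\emptyset$. Put $\theta=2^{-m/300}$.

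**Lemma 4.5.** *For large $m$, a subset $H\subseteq\Sigma$ containing no hook has density at most $\theta^3$.*

*Proof.* Let $U(B)=\bigcup\{A:(A,B)\in H\}$ and $V(A)=\bigcup\{B:(A,B)\in H\}$. These two sets are disjoint whenever $(A,B)\in H$.

Draw $(A,B)$ uniformly from $\Sigma$, and let $Z=[m]\setminus(A\cup B)$. By Hoeffding's inequality, $|Z|<m/4$ has probability at most $e^{-m/72}$. If $(A,B)\in H$ and $|Z|\ge m/4$, then $U(B)$ or $V(A)$ misses at least $m/8$ elements of $Z$.

In the first case, the set $[m]\setminus(B\cup U(B))$ has size at least $m/8$ and $A$ avoids it. Given $B$, the set $A$ is a uniform subset of $[m]\setminus B$, so this has probability at most $2^{-m/8}$. The second case is symmetric. Finally, $e^{-m/72}+2\cdot2^{-m/8}\le\theta^3$. ∎

*Proof of Lemma 4.3.* We show that a uniformly random base point works.

An instance of the hypothesis has a *description*. It consists of $t$, $I$, the set $\Delta_0$ with $b=x\oplus\Delta_0$, the sets $\Delta_1,\dots,\Delta_\rho$ with $F=(x\oplus\Delta_c)_{1\le c\le\rho}$, and the boxes $\mathcal B_1,\dots,\mathcal B_\rho$ of the points of $F$. We call $c\in[\rho]$ a *context*.

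Each $\Delta_c$ has size $O(m)$, there are at most $2^m$ boxes and at most $2^m$ values of $t$, and $\log(N/m)=O(\log L)$. So the number of descriptions is
$$2^{O(m\log L)},\tag{2}$$
with a constant independent of $L$. Fix a description whose boxes satisfy the splitting hypothesis. We bound the probability that $x$ fits this description and the conclusion fails.

**Step 1: choosing windows.** For each color in $I$, we choose $L$ *windows*. A window is a set of $m$ edges of $M$ of that color that avoid $\Delta_0$. We require the following.

1. In every context, the first endpoints of a window lie in a single part, and so do its second endpoints.
2. These two parts differ in at least a $\beta$ fraction of the contexts.
3. In every context, no part meets two windows.

Choose the windows greedily. For $i\in I$, at least $\beta N$ edges of $M$ of color $i$ are split in at least a $\beta$ fraction of the contexts, since $|M|\le N$. At most $\beta N/4$ of them meet $\Delta_0$. At most $(k+1)L\cdot2\rho_0\cdot2N/K\le\beta N/4$ of them meet a part that, in some context, meets an earlier window. Classify the remaining edges by the parts of their two endpoints in all contexts. There are at most $(K+1)^{2\rho_0}$ classes, so one class has at least $m$ edges.

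Number the windows $1,\dots,L'$, where $L'=|I|L$. They depend only on the description. Condition on the values of $x$ outside the windows, so that $x$ is uniform in $\Sigma^{L'}$.

Let $\mathcal A\subseteq\Sigma^{L'}$ consist of the points $y$ such that the trace of each $y\oplus\Delta_c$ lies in $\mathcal B_c$, and the list $(y\oplus\Delta_c)_c$ is $(t,\varepsilon)$-faithful to $y\oplus\Delta_0$. If $x$ fits the description, then $x\in\mathcal A$. Let $\mathcal A_j$ be the projection of $\mathcal A$ on window $j$.

**Step 2: finding hooks.** The *home* of a gate $w$ in context $c$ is the window that meets the part of $w$ in $\mathcal B_c$, or 0 if there is none. By (B1), for $y\in\mathcal A$ the value $w(y\oplus\Delta_c)$ depends only on the state of the home. It is constant if the home is 0.

The *share* of $w$ in window $j$ is the fraction of contexts in which its home is $j$. A gate of index at most $t$ is *contested at $j$* if this share lies in $[5\varepsilon,1-5\varepsilon]$.

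For $y\in\mathcal A$, the value $w(y\oplus\Delta_0)$ is the majority of the values $w(y\oplus\Delta_c)$ over any set of more than $2\varepsilon\rho$ contexts. For a gate contested at $j$, this value is therefore a function of $y_j$. It is also a function of $y_{<j}$ or a function of $y_{>j}$, because at least $2.5\varepsilon\rho$ of its homes lie on the same side of $j$.

Collect the values of these two kinds of contested gates into tuples $\lambda^-_j(y_j)$ and $\lambda^+_j(y_j)$. These are functions on $\mathcal A_j$. For $y\in\mathcal A$, the first tuple is determined by $y_{<j}$ and the second by $y_{>j}$.

Call $a\in\mathcal A_j$ *good* if there is a hook at $a$ inside $\mathcal A_j$ on which both $\lambda_j^-$ and $\lambda_j^+$ are constant. An element that is not good is of one of three kinds.

- Its fiber under $\lambda_j^-$ has density less than $\theta$ in $\Sigma$. If $y\in\mathcal A$ and $y_j$ is of this kind, then $y_j$ lies in a set of density less than $\theta$ determined by $y_{<j}$.
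- Its fiber under $\lambda_j^+$ has density less than $\theta$. The same holds with $y_{>j}$.
- Both its fibers have density at least $\theta$. There are at most $\theta^{-2}$ such pairs of fibers. In the intersection of each pair, the elements that are not good contain no hook. By Lemma 4.5, all elements of this kind form a set of density at most $\theta$.

Reveal the windows from left to right for the first and third kinds, and from right to left for the second. For each kind, the probability that $x\in\mathcal A$ and at least $L/6$ windows are of that kind is at most $2^{L'}\theta^{L/6}$. By (2), for large $L$ the sum of these probabilities over all descriptions is less than 1.

So we can fix $x$ such that, for every description that it fits, fewer than $L/2$ windows fail to be good. Each color in $I$ then has at least $r$ good windows. We keep $r$ of each color.

In a kept window $j$, the hook at $x_j$ gives two *half-moves*: a set $P_j$ of first endpoints and a set $Q_j$ of second endpoints. Flipping either of them leads to another element of the hook. Flipping both creates a witness. Since $b$ agrees with $x$ on the windows, $P_j\cup Q_j$ is a move at $b$. It remains to prove that these moves form a $t$-free system.

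**Step 3: one half-move preserves faithfulness.** Let $P$ be a half-move in window $j$, and put $y=x\oplus P$. Choose $x'\in\mathcal A$ with $x'_j=y_j$.

In $\mathcal B_c$, take the parts that meet window $j$ from the trace of $x'\oplus\Delta_c$, and the other parts from the trace of $x\oplus\Delta_c$. By property 3 of the windows, the result is the trace of $y\oplus\Delta_c$. This trace thus lies in $\mathcal B_c$.

We claim that $(y\oplus\Delta_c)_c$ is $(t,6\varepsilon)$-faithful to $y\oplus\Delta_0$. For a fact $w$, put $\hat w=w(y\oplus\Delta_0)$. This differs from $w(y\oplus\Delta_c)$ in at most $\varepsilon\rho$ contexts, namely the same contexts as at $x$.

For a gate $w$ of index at most $t$, define $\hat w$ according to its share in $j$.

- If the share exceeds $1-5\varepsilon$, put $\hat w=w(x'\oplus\Delta_0)$.
- If the share is less than $5\varepsilon$, put $\hat w=w(x\oplus\Delta_0)$.
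- Otherwise $w$ is contested, and these two values coincide by the choice of the hook. Let $\hat w$ be their common value.

The value $w(y\oplus\Delta_c)$ comes from $x'$ when the home of $w$ is $j$, and from $x$ otherwise. So it differs from $\hat w$ in at most $6\varepsilon\rho$ contexts in the first two cases, and in at most $2\varepsilon\rho$ in the third.

Since $18\varepsilon<1$, for each gate there is a context that agrees with the hatted values on the gate and on its arguments. The hatted values therefore satisfy the equations of $z_1,\dots,z_t$. They are then the true values at $y\oplus\Delta_0$, which proves the claim.

**Step 4: combining half-moves.** Let $P$ and $Q$ be distinct half-moves. They lie in different parts in at least $\beta\rho$ contexts. In each such context $c$, Step 3 and (B2) show that every variable is simple on the $(P,Q)$-square at $x\oplus\Delta_c$.

We show by induction that $z_1,\dots,z_t$ are simple on the $(P,Q)$-square at $b$. Facts are simple. Consider a gate whose arguments are simple, and the three corners $b$, $b\oplus P$ and $b\oplus Q$. The number of contexts that disagree on one of the arguments at one of these corners is at most
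$$2(\varepsilon+6\varepsilon+6\varepsilon)\rho<\beta\rho .$$
So some context that separates $P$ from $Q$ has no such disagreement. The arguments are simple on both squares, so they agree at the fourth corner too. The gate then has the same four values on both squares, and is simple.

Finally, consider the cube generated at $b$ by all the half-moves. Suppose that each argument of a gate of index at most $t$ depends on at most one half-move. Then the gate depends on at most two, and by simplicity on their square it depends on at most one. By induction, this holds for all of $z_1,\dots,z_t$. The moves $P_j\cup Q_j$ thus form a $t$-free system. ∎

## 5 Lower bound for bounded-depth circuits

The provenance circuits of [8] may have unbounded fan-in, and Proposition 4.1 does not extend to them for all $\varphi$. For instance, take $k=1$ and the evasive query $\neg(h_0\wedge h_1)$. Use one conjunction for each pair consisting of a color-0 edge and a color-1 edge, and negate the disjunction of these gates. Every gate is constant on the accepted points, and the lineage is a disjunction of two small OBDDs. So the Tseytin CNF has a polynomial-size DNNF.

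For $q_9$, wide gates do not help at constant depth.

**Proposition 5.1.** *There is $\gamma>0$ such that the following holds for every $d\ge1$ and all sufficiently large $n$. If $C$ is a wide circuit of depth at most $d$ for the lineage of $q_9$ on $D_n$, then every DNNF for $\mathrm{Tseytin}(C)$ has size at least $2^{N^{\gamma/d}}$.*

A fixed relational algebra expression, with one wide disjunction for each projected tuple, has provenance circuits of constant depth. The proposition thus applies to every expression equivalent to $q_9$, including those that use difference.

We use the following theorem of Linial, Mansour and Nisan [11], sharpened by Boppana [2]. If a function has a wide circuit of constant depth $d$ and size $\sigma$, then at a uniformly random input, the expected number of coordinates whose flip changes its value is $O((\log\sigma)^d)$.

The *square of an edge $p$* at a point consists of the four ways of overwriting the endpoints of $p$. The *record* of $p$ at that point contains:

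- the index of the first gate that is not simple on this square, or $\infty$ if there is none;
- for each corner, the first argument of that gate that has the controlling value (0 for $\wedge$, 1 for $\vee$), if there is one.

That gate cannot be a negation. For a set $U$ of edges, let $x+U$ be $x$ with the endpoints of $U$ set to 1. Let $\tau(p\mid U)$ be the index in the record of $p$ at $x+U$.

An induced matching $\mathcal M$ is *stable* at a witness-free point $x$ if two conditions hold. First, $x$ is 0 on the endpoints of $\mathcal M$ and on their neighbors. Second, for distinct $p,w\in\mathcal M$ and $U\subseteq\mathcal M\setminus\{p,w\}$ with $|U|\le2$, the record of $p$ at $x+U$ is unchanged when one endpoint of $w$ is set to 1.

A *minterm* is a subset of $\mathcal M$ whose edges have distinct colors forming $\{0,3\}$, $\{1,3\}$, $\{2,3\}$ or $\{0,1,2\}$.

**Lemma 5.2.** *If $\mathcal M$ is stable at $x$ and contains all four colors, then some minterm $W$ has $\tau(p\mid W)<\infty$ for every $p\in\mathcal M\setminus W$.*

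*Proof.* For $p,w,U$ as in the definition of stability, put
$$a=\tau(w\mid U),\quad a'=\tau(w\mid U+p),\quad b=\tau(p\mid U),\quad b'=\tau(p\mid U+w).$$
Suppose that their minimum $t$ is finite, and consider the sixteen states of $p$ and $w$. By stability, every variable before $z_t$ is simple in $p$ for each state of $w$, and conversely. We prove two facts.

*(i) If $b=t$ then $b'=t$. Symmetrically, if $a=t$ then $a'=t$.* Fix a state of $p$. By stability, on the three states of $w$ other than 11, either one argument of $z_t$ is always controlling or no argument ever is. The arguments are simple in $w$, so the same holds at 11. Thus $z_t$ does not depend on $w$, and $b'=t$.

*(ii) If $a'=t$ then $\min(a,b,b')=t$.* Suppose not. Let $g_{00},g_{10},g_{01},g_{11}$ be the functions of $w$ that $z_t$ computes at the four states of $p$. The first three are simple. Put $e=g_{00}\oplus g_{10}$ and $e'=g_{00}\oplus g_{01}$. Since $z_t$ is simple in $p$ at every state of $w$, we have $ee'=0$ and $g_{11}=g_{00}\oplus e\oplus e'$. Two affine functions with disjoint supports are complementary unless one of them is zero. So $g_{11}$ is $g_{10}$, $g_{01}$ or $\neg g_{00}$. It is then simple, contradicting $a'=t$.

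Together, (i) and (ii) give the following implications, which also hold when $t=\infty$:
$$a'<b'\Rightarrow a=a',\qquad a'=b'\Rightarrow a\ge b',\qquad a'>b'\Rightarrow a>b'.\tag{3}$$

For $V\subseteq\mathcal M$ with $|V|\le4$, define
$$\Psi(V)=\sum_{w\in V}5^{-\tau(w\mid V-w)},$$
where $5^{-\infty}=0$. Remove an edge $p$ from $V$, and put $b'=\tau(p\mid V-p)$. If $b'=\infty$, then by (3) no other term changes. If $b'$ is finite, the term $5^{-b'}$ disappears, and each of the at most three other terms grows by at most $5^{-b'-1}$. In this case $\Psi$ strictly decreases.

Choose a minterm $W$ that minimizes $\Psi$. All its terms are nonzero, because the output is not simple on the square of $w\in W$ at $x+(W-w)$. Suppose that $\tau(p\mid W)=\infty$ for some $p\notin W$. Then $\Psi(W+p)=\Psi(W)$, with the same terms for the edges of $W$.

Inspecting the four color sets shows that $W+p$ contains another minterm $W'$, which omits some $w\in W$. Removing this $w$ first, and then any other edge outside $W'$, gives $\Psi(W')<\Psi(W)$. This contradicts the choice of $W$. ∎

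*Proof of Proposition 5.1.* Suppose that a smaller DNNF exists. Apply Lemma 2.2 with $K=6$, so that $\log s=O(N^{\gamma/d})$.

For $y\in\{0,1\}^{D_n}$, let $x(y)$ keep those 1s of $y$ that have no neighboring 1. This point has no witness. Call an edge *quiet* if $y$ is 0 on its endpoints and their neighbors. Flipping $y$ at an endpoint of a quiet edge changes $x(y)$ exactly at that endpoint.

For fixed $p$ and $U$, consider two functions of $y$: the record of $p$ at $x(y)+U$, and the first box $\mathcal B_U(y)$ that contains the trace of $x(y)+U$, if any. Each takes $\mathrm{poly}(s)$ values. The indicator of each value has a wide circuit of depth $d+O(1)$ and size $\mathrm{poly}(s)$. For the second function, this uses the CNFs that define the boxes.

Encode the values with $O(\log s)$ bits and apply the sensitivity theorem to each bit. For $\gamma$ small enough, the expected number of coordinates whose flip changes either function is $o(N)$.

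Now draw $y$ uniformly. Independently, draw $\kappa$ independent uniform edges, where $\kappa$ is a large constant. With probability $1-o(1)$, the following all hold.

1. The sampled edges are distinct and form an induced matching.
2. Flipping $y$ at an endpoint of a sampled edge changes none of the above functions whose $p$ and $U$ are taken from the other samples. This holds because that edge is independent of $y$ and of the other samples, and contains any given fact with probability $O(1/N)$.
3. Every box splits $\Omega(N)$ quiet edges, and every color has $\Omega(N)$ quiet edges. This follows from Lemma 2.1, (∗), and a union bound over the $2^{o(N)}$ boxes.

Condition on a $y$ satisfying 3 and on a set $U$ of at most three samples. If $\mathcal B_U(y)$ exists, each other sample is quiet and split by it with probability at least some constant $\delta>0$, independently. The probability that some such $U$ has no such sample, or that some color has no quiet sample, is $O(\kappa^3(1-\delta)^{\kappa-3})$. This is less than $1/2$ for large $\kappa$.

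Fix an outcome satisfying all these requirements. The quiet samples form a matching $\mathcal M$ that is stable at $x(y)$ and contains every color. For each minterm $W$, the point $x(y)+W$ is accepted, so $\mathcal B_W(y)$ exists and splits some $p\in\mathcal M\setminus W$. By 2, the trace stays in this box when either endpoint of $p$ is set to 1. By (B2), $\tau(p\mid W)=\infty$. This contradicts Lemma 5.2. ∎

Our two arguments do not cover circuits that have both unbounded fan-in and unbounded depth.

**Open problem 1.** Does the Tseytin CNF of every wide circuit for the lineage of $q_9$ on $D_n$ require DNNF size $2^{\Omega(N)}$?

## 6 Conclusion

For Boolean combinations of the chain queries and circuits of fan-in two, compilation through the Tseytin transformation can be made polynomial exactly when the combining function is not evasive. On the safe query $q_9$, no relational algebra rewriting, binary circuit or DNNF compiler makes the architecture of [8] polynomial. Their Shapley algorithm is nevertheless efficient on this query when it is given the linear-size d-DNNF of Example 3.2. Besides Open problem 1, it would be interesting to extend the dichotomy to all unions of conjunctive queries.
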